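# On the Minimax Exponent for Estimating a Regression Functional in Hierarchical Composition Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the minimum mean squared error, or equivalently the second moment of the regression function, when that function is a hierarchical composition of Hölder functions of smoothness at least one. The observation vector and the response are bounded. Nothing else is assumed about the design or the noise. For models with at least three levels and sufficiently large dimension and Hölder radius, we find the minimax rate up to logarithmic factors. One estimate, defined by exhaustive search, attains it in all these models. If the components have smoothness $p$ and $K$ arguments, the exponent is $\min\{1/2,\ 4p^2/(4p^2+K(p+1)),\ 2p/K\}$. For $K<4p^2/(p+1)$ the estimate is asymptotically normal around the true value, with an explicit variance. The usual plug-in argument requires $K<2p$.

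**Keywords:** regression functional, residual variance, minimax rate, central limit theorem, hierarchical composition model

## 1. Introduction

This paper asks whether the best achievable prediction error can be estimated more accurately than the best predictor can be learned, when the regression function is built from smooth functions of few variables. The answer is governed by an index different from the one that governs regression estimation. The upper bound uses a chain of quadratic forms with unit diagonal. The main lower bound hides a matrix of rank one in a composition.

Let $(X,Y)$ take values in $[0,1]^d\times[-1,1]$, let $\mu$ be the distribution of $X$, and put $m(x)=\mathbb E\{Y\mid X=x\}$. From $n$ independent copies of $(X,Y)$ we wish to estimate
$$L^*=\mathbb E\{(Y-m(X))^2\}\qquad\text{or}\qquad S^*=\int m^2\,d\mu=\mathbb E\{Y^2\}-L^*.$$
If $L^*(I)$ denotes the same error for the subvector $X_I=(X^{(i)})_{i\in I}$, then $L^*=L^*(I)$ says that the other features can be discarded.

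Devroye et al. (2003) studied consistency and rates for this problem. Györfi and Walk (2015) proved a central limit theorem for a partitioning estimate of $S^*$ in every dimension, and Devroye et al. (2018) proved one for a nearest neighbor estimate. Both theorems are centered at the expectation of the estimate, and the available bias bounds deteriorate with $d$. Inference on $L^*$ therefore requires control of the bias. For the hypothesis $L^*=L^*(I)$, Györfi and Walk conjectured that the difference of the two biases always vanishes quickly. The impossibility results for conditional independence testing (Shah and Peters, 2020; Sutherland, 2026) indicate that some structure is needed.

If $m$ has Hölder smoothness $p$ and $X$ has a density bounded above and below, the threshold for root-$n$ estimation is $p=d/4$. See Robins et al. (2008, 2009), Newey and Robins (2018) and McClean et al. (2024), and Aronow and Lopatto (2026) for constant conditional variance. This condition still involves $d$.

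Composition models are the standard way of removing $d$ from regression rates (Bauer and Kohler, 2019; Schmidt-Hieber, 2020; Kohler and Langer, 2021). Here $m$ is composed of functions whose smoothness $p$ and number of arguments $K$ satisfy $(p,K)\in\mathcal P$, for a finite nonempty set $\mathcal P\subset[1,\infty)\times\mathbb N$. Put
$$\gamma=\max_{(p,K)\in\mathcal P}\frac Kp .$$
Neural networks estimate $m$ with squared error $n^{-2/(2+\gamma)}$, up to logarithms. Their error on held-out data therefore estimates $L^*$ at the plug-in rate
$$n^{-1/2}+n^{-2/(2+\gamma)}. \tag{1}$$
The second term is negligible if $\gamma<2$, which is the $n^{-1/4}$ condition of Chernozhukov et al. (2018). First-order bounds of this kind are optimal when only the accuracy of the regression estimate is known (Balakrishnan et al., 2023). Gu et al. (2026) and Gu (2026) refine the use of such black-box estimates in semiparametric problems, with applications to composition models. We know of no earlier result for $L^*$ in these models that improves on (1) with an exponent free of $d$, or that identifies the optimal exponent.

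Define
$$\Gamma=\max_{(p,K)\in\mathcal P}\frac{\gamma+\max\{K,\gamma\}}{p},\qquad r_n=n^{-4/(4+\Gamma)}+n^{-2/\gamma}. \tag{2}$$
We construct an estimate that does not use $\mathcal P$ and has error $n^{-1/2}+r_n$, up to logarithms, for every $\mu$. We show that this is the minimax rate, again up to logarithms, when at least three levels are allowed and $d$ and the Hölder radius are large enough. For $\mathcal P=\{(p,K)\}$ the rate is
$$
\begin{cases}
n^{-1/2}, & K(p+1)\le 4p^2,\\[2pt]
n^{-4p^2/(4p^2+K(p+1))}, & K(p-1)\le 4p^2<K(p+1),\\[2pt]
n^{-2p/K}, & 4p^2<K(p-1).
\end{cases}
$$
In particular, $p\ge K/4+1$ gives a central limit theorem around $L^*$ at any fixed depth and dimension. Composition thus costs at most one derivative, compared with a single Hölder function of $K$ variables.

One always has $\gamma<\Gamma\le2\gamma$, and $\Gamma=2\gamma$ exactly when $\mathcal P$ contains a pair with $p=1$. This gives a dichotomy for $\gamma>2$. If every $p$ exceeds one, then (1) can be improved by a power of $n$. If merely Lipschitz components are allowed, even univariate ones, then under the conditions of the lower bound (1) cannot be improved.

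## 2. A Quadratic Form Estimate

Write $p=q+s$ with an integer $q\ge0$ and $0<s\le1$. A function on $\mathbb R^K$ is *$(p,C)$-smooth* if its partial derivatives of orders $0,\dots,q$ are bounded by $C$, and those of order $q$ are Hölder continuous with exponent $s$ and constant $C$.

A *network* $\theta$ is a finite rooted ordered tree. Each leaf outputs a coordinate of $x$. An inner node $v$ with $K_v$ children carries a function $g_v$ and outputs $g_v(u_v(x))$, where $u_v(x)$ is the vector of outputs of its children. The output of the root is $f^\theta(x)$. The depth is the largest number of inner nodes on a path from the root to a leaf. For differentiable node functions, define the sensitivities $w_v$ by
$$w_{\rm root}=1,\qquad w_{v'}=w_v\cdot(\partial_ig_v)(u_v)\quad\text{if } v' \text{ is the $i$-th child of } v.$$

Let $\mathcal H=\mathcal H(l,\mathcal P,C)$ consist of the functions $f^\theta$ for which the depth is at most $l$ and each $g_v$ is $(p_v,C)$-smooth with $(p_v,K_v)\in\mathcal P$. This is the model of Kohler and Langer (2021), with a fixed radius and with shorter branches permitted. Let $\mathcal D$ be the class of all distributions on $[0,1]^d\times[-1,1]$ whose regression function has a version in $\mathcal H$.

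The data are $(X_1,Y_1),\dots,(X_n,Y_n)$ with $n\ge2$. Put $\lambda=\log_2n$. For the moment fix integers $a\ge2$ and $1\le J\le\lambda$, and set
$$M=2^J,\qquad N_j=M^22^{-j}\quad(j=1,\dots,J),\qquad \kappa=\kappa_a=d(a+2)^{3a}.$$

**The linear spaces.** For $K\le a$ and $N$ a power of two, let $\mathbb S_K(N)$ be the space of tensor product splines on $[-a,a]^K$ of degree $a$ in each variable, with simple knots dividing each edge into $2^{\lceil(\log_2N)/K\rceil}$ equal intervals. These spaces increase with $N$, consist of continuously differentiable functions, and have dimension at most $(a+2)^aN$.

In the ball $\{s\in\mathbb S_K(H):\|s\|_\infty\le a\}$ fix an $n^{-a}$-net for the supremum norm with at most $(3an^a)^{\dim\mathbb S_K(H)}$ elements. Let $\Theta(H)$ be the set of networks of depth at most $a$, with all $K_v\le a$ and with node functions from these nets. For $\theta\in\Theta(H)$, let $V(\theta,N)$ be the span of $f^\theta$ and the functions
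$$x\mapsto w_v(x)\,s(u_v(x)),\qquad v\text{ an inner node of }\theta,\quad s\in\mathbb S_{K_v}(N).$$
Put $\mathcal V_j=\{V(\theta,N_j):\theta\in\Theta(2^j)\}$. There are at most $(d+a)^{a^{a+1}}$ trees with labeled leaves, each with at most $a^a$ inner nodes. Hence
$$\dim V\le\kappa N_j\quad(V\in\mathcal V_j),\qquad\log|\mathcal V_j|\le\kappa\lambda2^j. \tag{3}$$
Thus a large space is chosen from few candidates, and a small space from many.

**The matrices.** Fix $\mathbf V=(V_1,\dots,V_J)\in\mathcal V_1\times\dots\times\mathcal V_J$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^n$ onto $\{(f(X_1),\dots,f(X_n)):f\in V_j\}$. For $0\le t\le j$ and $A\subset\{1,\dots,n\}$, let $B_{t,j}(A)$ be the principal submatrix, indexed by $A$, of
$$\mathrm{Id}+n(\Pi_{t+1}+\dots+\Pi_j).$$
Put $F_{t,j}(A)=\log\det B_{t,j}(A)$, with $F_{t,j}(\emptyset)=0$.

We partition the sample recursively, starting from $G_{0,0}=\{1,\dots,n\}$. At stage $j\ge1$, for each $t<j$, let $G_{t,j}$ maximize
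$$\frac{j}{10J}|A|-F_{t,j}(A)\qquad\text{over }A\subset G_{t,j-1}, \tag{4}$$
with ties broken in a fixed order. The indices removed at this stage form a new group $G_{j,j}$.

Let $B_j$ be the block diagonal $n\times n$ matrix with blocks $B_{t,j}(G_{t,j})$, $t=0,\dots,j$. With $\circ$ denoting the entrywise product, put
$$R_j=B_j^{-1},\qquad\omega_j=(R_j\circ R_j)^{-1}\mathbf 1,\qquad Q_j=R_j\,\mathrm{diag}(\omega_j)\,R_j. \tag{5}$$
We show below that $Q_j$ is well defined, is positive semidefinite, and has unit diagonal. Note that $Q_0=\mathrm{Id}$, and that $Q_j$ depends on $\mathbf V$ only through $V_1,\dots,V_j$.

**The estimate.** Let $\mathbf Y=(Y_1,\dots,Y_n)^\top$ and
$$L_{n,a,J}=\min_{\mathbf V}\frac1n\mathbf Y^\top Q_J\mathbf Y,\qquad\rho_{a,J}=\frac{c_0\kappa_a2^J\lambda^3}{n},$$
where $c_0$ is an absolute constant fixed in Section 3. Our estimates are
$$L_n=\min_{a\ge2,\ 1\le J\le\lambda}\{L_{n,a,J}+\rho_{a,J}\},\qquad S_n=\frac1n\sum_{i=1}^nY_i^2-L_n.$$
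The minimum is attained because $\kappa_a\to\infty$. We compare $L_n$ with the average that could be formed if $m$ were known,
$$\tilde L_n=\frac1n\sum_{i=1}^n(Y_i-m(X_i))^2.$$

**Theorem 1** *Assume that $X\in[0,1]^d$ and $|Y|\le1$.*

*(i) For every such distribution, $\mathbb P\{L_n\ge\tilde L_n\}\ge1-n^{-2}$ and $L_n\to L^*$ almost surely.*

*(ii) For all $l$, $C$ and finite nonempty $\mathcal P\subset[1,\infty)\times\mathbb N$, there is $c=c(d,l,\mathcal P,C)$ such that every distribution in $\mathcal D$ satisfies*
$$\mathbb P\{0\le L_n-\tilde L_n\le c\,r_n\log^4n\}\ge1-n^{-2} \tag{6}$$
*and*
$$\mathbb E|L_n-L^*|+\mathbb E|S_n-S^*|\le c\,(n^{-1/2}+r_n\log^4n).$$

*(iii) If the distribution belongs to $\mathcal D$ and $\Gamma<4$, then*
$$\sqrt n(L_n-L^*)\to N\big(0,\mathbb{V}ar\{(Y-m(X))^2\}\big),\qquad\sqrt n(S_n-S^*)\to N(0,\sigma^2)$$
*in distribution, where $M_2(x)=\mathbb E\{Y^2\mid X=x\}$ and*
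$$\sigma^2=4\int M_2m^2\,d\mu-3\int m^4\,d\mu-\Big(\int m^2\,d\mu\Big)^2.$$

**Theorem 2** *Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be finite and nonempty. Assume $l\ge3$, $d\ge2\max_{(p,K)\in\mathcal P}K$ and $C\ge C_0$, where $C_0$ depends only on $\mathcal P$. Then there is $c>0$ such that, for all large $n$,*
$$\inf_{T_n}\sup_{\mathcal D}\mathbb E|T_n-L^*|\ge c\Big(n^{-1/2}+n^{-4/(4+\Gamma)}+\frac{n^{-2/\gamma}}{\log^2n}\Big), \tag{7}$$
*where the infimum is over all estimates. The same holds for $S^*$. If $l\ge4$, the first two terms remain a lower bound when $X$ is known to be uniform on $[0,1]^d$.*

*If $\Gamma\ge4$, no estimate $T_n$ satisfies $\sqrt n(T_n-\tilde L_n)\to0$ in probability uniformly over $\mathcal D$.*

Under the assumptions of Theorem 2, the minimax exponent is therefore
$$\min\Big\{\frac12,\ \frac4{4+\Gamma},\ \frac2\gamma\Big\},$$
and $\tilde L_n$ can be reproduced uniformly to order $o(n^{-1/2})$ if and only if $\Gamma<4$.

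The variance $\sigma^2$ is the efficiency bound of the unrestricted nonparametric model (cf. Robins et al., 2008). At equal total sample size, it is smaller than the variance in Györfi and Walk (2015) by $\mathbb{V}ar\{m(X)^2\}$. Also, by part (i) and Hoeffding's inequality, $L_n+\sqrt{8\log(1/\alpha)/n}$ is an upper confidence bound for $L^*$ of level $1-\alpha-n^{-2}$, even if no composition model holds.

Theorem 1 also gives, for our estimate and within composition models, the cancellation of biases that Györfi and Walk asked about. Let $L_n(I)$ be the estimate computed from a nonempty subvector $X_I$.

**Corollary 3** *If $L^*=L^*(I)$ and the distribution of $(X_I,Y)$ belongs to the class $\mathcal D$ in dimension $|I|$, then*
$$\mathbb E|L_n(I)-L_n|\le c\,r_n\log^4n.$$
*If the distribution of $(X,Y)$ belongs to $\mathcal D$, then for any nonempty $I$, with probability at least $1-3n^{-2}$,*
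$$L_n(I)-L_n\ge\tfrac12\big(L^*(I)-L^*\big)-c\,r_n\log^4n.$$

The estimate requires an exhaustive search and is not meant as a practical algorithm. We do not determine the exact logarithmic factors. Components with $p<1$ are not treated, and for $l\le2$ we claim only the upper bound.

The next two sections contain the proofs.

## 3. Proof of Theorem 1

The theorem follows from an oracle inequality and an approximation result.

The oracle inequality holds for every distribution and all fixed $a,J$. With probability at least $1-n^{-3}e^{-\kappa}$,
$$L_{n,a,J}+\rho_{a,J}\ge\tilde L_n \tag{8}$$
and, simultaneously for all choices $f_j\in V_j\in\mathcal V_j$,
$$L_{n,a,J}\le\tilde L_n+\rho_{a,J}+\frac cn\sum_{i=1}^n\big(m(X_i)-f(X_i)\big)^2+c\sum_{j=1}^J\min\Big\{1,\frac{\kappa\lambda^3N_j}n\Big\}b_j^2. \tag{9}$$
Here $f=f_1+\dots+f_J$ and $b_j=\|f_1\|_\infty+\dots+\|f_j\|_\infty$. In (9), and in the proof of (8) and (9), the constants are absolute. Elsewhere $c$ may depend on $d,l,\mathcal P,C$. Its value may change from line to line.

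For the approximation result, let $m\in\mathcal H$. Let $a$ be the smallest integer that is at least $2$, $l$, $2C$ and all $p,K$ occurring in $\mathcal P$. Then for every $1\le J\le\lambda$ there are $f_j\in V_j\in\mathcal V_j$ with
$$\|m-f\|_\infty\le cJM^{-2/\Gamma},\qquad\|f_j\|_\infty\le cN_j^{-1/\gamma}\ \ (j<J),\qquad\|f_J\|_\infty\le c. \tag{10}$$

We first deduce the theorem. Since $\kappa_a\ge a$, inequalities (8) and (9) hold for all $a,J$ together with probability at least $1-n^{-2}$. On this event $L_n\ge\tilde L_n$.

Any polynomial $f$ belongs to a space in $\mathcal V_1$ for $J=1$ and $a$ large: take a network of depth one whose leaves are the $d$ coordinates. By (9), the Borel–Cantelli lemma and the strong law of large numbers,
$$L^*\le\liminf L_n\le\limsup L_n\le L^*+c\int(m-f)^2d\mu\qquad\text{a.s.},$$
with $c$ absolute. Polynomials are dense in $L_2(\mu)$, so (i) follows.

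For (ii), use (10) with $J=\max\{1,\lfloor\lambda\Gamma/(4+\Gamma)\rfloor\}$. Both $M/n$ and $M^{-4/\Gamma}$ are then of order $n^{-4/(4+\Gamma)}$. Summing a geometric series gives $b_j\le cN_j^{-1/\gamma}$ for $j<J$. Also $b_J\le c$ and $N_J=M$. For every $N\ge1$,
$$\min\{1,N/n\}N^{-2/\gamma}\le n^{-1}+n^{-2/\gamma}\le r_n.$$
So (9) yields $L_n-\tilde L_n\le c\lambda^4r_n$, which proves (6). By (11) below, the choice $a=2$, $J=1$ shows that $0\le L_n\le c$ always. Thus
$$\mathbb E|L_n-\tilde L_n|\le c\,r_n\log^4n,$$
and the risk bound follows.

If $\Gamma<4$, then also $\gamma<4$, and $r_n\log^4n=o(n^{-1/2})$. Therefore $L_n=\tilde L_n+o_{\mathbb P}(n^{-1/2})$ and
$$S_n=\frac1n\sum_{i=1}^n\big(2Y_im(X_i)-m(X_i)^2\big)+o_{\mathbb P}(n^{-1/2}).$$
The summands have mean $S^*$ and variance $\sigma^2$. This gives (iii).

**Proof of (8) and (9).**
We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. We first establish three facts, valid for every design and every $\mathbf V$:
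$$(Q_j)_{ii}=1\ \text{ for all } i,\qquad0\preceq Q_j\preceq\tfrac32R_j\preceq\tfrac32\mathrm{Id}, \tag{11}$$
$$|G_{j,j}|\le20\kappa\lambda^3N_j\qquad(j\ge1), \tag{12}$$
$$\|Q_j-Q_{j-1}\|_F^2\le c\kappa\lambda^3N_j\qquad(j\ge1). \tag{13}$$

By (4), for $t<j$ and $A\subset G_{t,j}$,
$$F_{t,j}(G_{t,j})-F_{t,j}(A)\le\frac j{10J}|G_{t,j}\setminus A|. \tag{14}$$
This holds for $t=j$ too, since $F_{j,j}=0$. Take $A=G_{t,j}\setminus\{i\}$ with $i\in G_{t,j}$. By Cramer's rule the left side equals $-\log(R_j)_{ii}$. Hence $(R_j)_{ii}\ge e^{-1/10}>0.9$.

Write $R=R_j$ and $T=R\circ R$. Since $0\preceq R\preceq\mathrm{Id}$, we have $\sum_kR_{ik}^2\le R_{ii}$. The absolute values in row $i$ of $\mathrm{Id}-T$ therefore sum to at most
$$(1-R_{ii}^2)+(R_{ii}-R_{ii}^2)\le0.28<1/3.$$
By symmetry, also $\|\mathrm{Id}-T\|\le1/3$. The Neumann series shows that $T$ is invertible, that $\|T^{-1}\|\le3/2$, and that all entries of $\omega_j=T^{-1}\mathbf 1$ lie in $[1/2,3/2]$. The diagonal of $Q_j$ is $T\omega_j=\mathbf 1$, and $0\preceq Q_j\preceq\frac32R^2\preceq\frac32R$. This proves (11).

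For (12), fix $t<j$ and put $A=G_{t,j-1}$ and $A'=G_{t,j}$. Every principal submatrix of $n\Pi_j$ is positive semidefinite, with rank at most $\kappa N_j$ and norm at most $n$. Since $B_{t,j-1}(\cdot)\succeq\mathrm{Id}$, on every set of indices
$$0\le F_{t,j}-F_{t,j-1}\le\kappa N_j\log(1+n).$$
We use the optimality of $A'$ in (4), then this bound, and then (14) at stage $j-1$:
$$
\begin{aligned}
\frac j{10J}|A\setminus A'|&\le F_{t,j}(A)-F_{t,j}(A')\\
&\le F_{t,j-1}(A)-F_{t,j-1}(A')+\kappa N_j\log(1+n)\\
&\le\frac{j-1}{10J}|A\setminus A'|+\kappa N_j\log(1+n).
\end{aligned}
$$
Thus $|A\setminus A'|\le10J\kappa N_j\log(1+n)\le20\kappa\lambda^2N_j$. Summing over $t<j$ gives (12).

For (13), delete from $B_j-B_{j-1}$ the rows and columns indexed by $G_{j,j}$. What remains is block diagonal, with at most $j$ blocks, each a principal submatrix of $n\Pi_j$. Hence
$$\operatorname{rank}(B_j-B_{j-1})\le j\kappa N_j+2|G_{j,j}|\le41\kappa\lambda^3N_j.$$
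Put $R'=R_{j-1}$. The matrix $R-R'=R(B_{j-1}-B_j)R'$ has the same rank, and its norm is at most one. Therefore $\|R-R'\|_F^2\le41\kappa\lambda^3N_j$.

Let $E=R\,\mathrm{diag}(\omega_{j-1})R-Q_{j-1}$. Then $\|E\|_F\le3\|R-R'\|_F$. The diagonal of $E$ is $T\omega_{j-1}-\mathbf 1=T(\omega_{j-1}-\omega_j)$, so $\|\omega_j-\omega_{j-1}\|\le\frac32\|E\|_F$. Finally,
$$\|Q_j-Q_{j-1}\|_F=\|R\,\mathrm{diag}(\omega_j-\omega_{j-1})R+E\|_F\le\tfrac52\|E\|_F,$$
which proves (13).

Now condition on $X_1,\dots,X_n$. Bold letters denote vectors of values at these points. The components of $\varepsilon=\mathbf Y-\mathbf m$ are independent and centered, and each lies in an interval of length two. Put $z_j=8\kappa\lambda2^j$.

The matrix $Q_j-Q_{j-1}$ has zero diagonal and norm at most $3/2$. By Lemma 4 and (13), except with probability $2e^{-z_j}$,
$$|\varepsilon^\top(Q_j-Q_{j-1})\varepsilon|\le c\Big(\sqrt{\kappa\lambda^3N_jz_j}+z_j\Big)\le c\kappa\lambda^2M.$$
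By Hoeffding's inequality and (11), except with probability $2e^{-z_J}$,
$$2|\mathbf m^\top Q_J\varepsilon|\le2\sqrt{2z_J}\,\|Q_J\mathbf m\|\le\mathbf m^\top Q_J\mathbf m+3z_J.$$
By (3), there are at most $\exp(2\kappa\lambda2^j)$ choices of $(V_1,\dots,V_j)$. So both bounds hold for all $j$ and all $\mathbf V$, except with probability at most
$$4\sum_{j\ge1}\exp(-6\kappa\lambda2^j)\le n^{-3}e^{-\kappa}.$$

We have $\varepsilon^\top Q_0\varepsilon=n\tilde L_n$. Expand $\mathbf Y^\top Q_J\mathbf Y$ and sum the increments over $j$. For a sufficiently large absolute constant $c_0$, this gives
$$-n\rho_{a,J}\le\mathbf Y^\top Q_J\mathbf Y-n\tilde L_n\le n\rho_{a,J}+2\,\mathbf m^\top Q_J\mathbf m\qquad\text{for all }\mathbf V. \tag{15}$$
The left inequality proves (8).

For (9), note from (11) that
$$\mathbf m^\top Q_J\mathbf m\le3\|\mathbf m-\mathbf f\|^2+3\,\mathbf f^\top R_J\mathbf f.$$
Consider one group $G=G_{t,J}$ with its block $B=B_{t,J}(G)$, and let $y_j$ be the restriction of $\mathbf f_j$ to $G$.

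- If $j>t$, then $\mathbf f_j\mathbf f_j^\top\preceq\|f_j\|_\infty^2\,n\Pi_j$ implies $y_jy_j^\top\preceq\|f_j\|_\infty^2B$. Hence $y_j^\top B^{-1}y_j\le\|f_j\|_\infty^2$.
- If $j\le t$, then $y_j^\top B^{-1}y_j\le\|y_j\|^2\le|G|\,\|f_j\|_\infty^2$.

The triangle inequality on each block, followed by summation over the blocks, gives
$$\mathbf f^\top R_J\mathbf f\le2\sum_{t=1}^J|G_{t,J}|\,b_t^2+2(J+1)b_J^2.$$
By (12), $|G_{t,J}|\le|G_{t,t}|\le\min\{n,20\kappa\lambda^3N_t\}$. Also $J+1\le2\min\{n,\kappa\lambda^3N_J\}$. Together with (15), this proves (9).

**Proof of (10).**
The idea is to linearize the network, using coarser approximations of it for the finer details of each node function.

Put $\delta=M^{-2/\Gamma}$. Let $m=f^\theta$, with node functions $g_v$ and inputs $u_v$. Norms of node functions are taken on $[-a,a]^{K_v}$.

Let $s_{v,N}$ be a best uniform approximation of $g_v$ from $\mathbb S_{K_v}(N)$. Then $\|s_{v,N}\|_\infty\le2C\le a$. For $H=2,4,\dots,M$, let $g_v^H$ be a net point within $n^{-a}$ of $s_{v,H}$. Replacing each $g_v$ by $g_v^H$ gives a network $\theta^H\in\Theta(H)$, with output $m^H$, inputs $u_v^H$ and sensitivities $w_v^H$.

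Since $n^{-a}\le H^{-p_v/K_v}$, Lemma 5 gives $\|g_v-g_v^H\|_\infty\le cH^{-p_v/K_v}$. The functions $g_v$ are Lipschitz, so induction from the leaves yields
$$\|m-m^H\|_\infty+\max_v\|u_v-u_v^H\|_\infty\le cH^{-1/\gamma}. \tag{16}$$
If some pair in $\mathcal P$ has $p=1$, then $\Gamma=2\gamma$. In that case (10) holds with $f_J=m^M$ and all other $f_j$ equal to zero. Assume from now on that every $p$ exceeds one.

Put
$$\beta=\min\Big\{\frac1\gamma,\ \min_{(p,K)\in\mathcal P}\frac{p-1}{\max\{K,\gamma\}}\Big\}.$$
We claim that
$$M^{-\beta-1/\gamma}\le\delta. \tag{17}$$
If $\beta=1/\gamma$, this follows from $\Gamma\ge\gamma$. Otherwise $\beta=(p-1)/(t\gamma)$ for some $(p,K)\in\mathcal P$, where $t=\max\{K/\gamma,1\}>p-1$. By (2), $\Gamma\ge\gamma(1+t)/p$. Hence
$$\Gamma\Big(\beta+\frac1\gamma\Big)\ge\frac{(1+t)(p-1+t)}{pt}=2+\frac{(t-1)(t-p+1)}{pt}\ge2,$$
which proves (17).

By Lemma 5, $\|\nabla(s_{v,2N}-s_{v,N})\|_\infty\le cN^{-(p_v-1)/K_v}$. Sum this over $N=H,2H,\dots$, and apply the same lemma to $s_{v,H}-g_v^H$. This gives
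$$\|\nabla(g_v-g_v^H)\|_\infty\le cH^{-(p_v-1)/K_v}\le cH^{-\beta}. \tag{18}$$
The gradient of $g_v$ is Hölder continuous with exponent $\min\{p_v-1,1\}\ge\beta\gamma$. So (16) and (18) show that $\nabla g_v(u_v)$ and $\nabla g_v^H(u_v^H)$ differ by at most $cH^{-\beta}$. Taking products along paths,
$$\|w_v\|_\infty+\|w_v^H\|_\infty\le c,\qquad\|w_v-w_v^H\|_\infty\le cH^{-\beta}. \tag{19}$$

Put $\Delta_v=g_v-g_v^M$, and let $e_v$ be the output of $v$ in $\theta$ minus its output in $\theta^M$. By Taylor's formula and (16)–(18), uniformly in $x$,
$$
\begin{aligned}
e_v&=g_v(u_v)-g_v(u_v^M)+\Delta_v(u_v^M)\\
&=\nabla g_v(u_v)\cdot(u_v-u_v^M)+\Delta_v(u_v)+O(\delta).
\end{aligned}
$$
The components of $u_v-u_v^M$ are the errors $e_{v'}$ of the children, and these vanish at leaves. Multiply by $w_v$ and sum over the inner nodes. All errors other than that of the root cancel, leaving
$$m=m^M+\sum_vw_v\,\Delta_v(u_v)+O(\delta). \tag{20}$$

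Next we split $\Delta_v$ by scale. Let
$$D_{v,J}=s_{v,M}-g_v^M,\qquad D_{v,j}=s_{v,N_j}-s_{v,N_{j+1}}\quad(j<J).$$
Then $D_{v,j}\in\mathbb S_{K_v}(N_j)$, and Lemma 5 gives
$$\|D_{v,j}\|_\infty\le cN_j^{-p_v/K_v}\le cN_j^{-1/\gamma},\qquad\|\nabla D_{v,j}\|_\infty\le cN_j^{-(p_v-1)/K_v}. \tag{21}$$
Call $(v,j)$ *active* if $N_j\le\delta^{-K_v/p_v}$. We claim that
$$\Big\|\Delta_v-\sum_{j:\,(v,j)\text{ active}}D_{v,j}\Big\|_\infty\le c\delta. \tag{22}$$
If no pair $(v,j)$ is active, then $\|\Delta_v\|_\infty\le cM^{-p_v/K_v}\le c\delta$. Otherwise the difference equals $g_v-s_{v,N}$, where $N$ is the largest active $N_j$. Here $2N\ge\delta^{-K_v/p_v}$: either $2N$ is an inactive $N_j$, or $2N=M^2=\delta^{-\Gamma}$. So Lemma 5 gives (22).

Define
$$f_j=\mathbb I_{\{j=J\}}\,m^M+\sum_{v:\,(v,j)\text{ active}}w_v^{H}\,D_{v,j}(u_v^{H}),\qquad H=2^j.$$
Then $f_j\in V(\theta^H,N_j)$, and the bounds on $\|f_j\|_\infty$ in (10) follow from (19) and (21).

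For an active pair write $N=N_j$, so that $H=M^2/N$. By (16), (19) and (21),
$$\|w_vD_{v,j}(u_v)-w_v^HD_{v,j}(u_v^H)\|_\infty\le cH^{-\beta}N^{-1/\gamma}+cN^{-(p_v-1)/K_v}H^{-1/\gamma}.$$
Since $N\ge M$ and $\beta\le1/\gamma$, the first term is at most $cM^{-\beta-1/\gamma}\le c\delta$.

After substituting $H=M^2/N$, the second term is a multiple of a power of $N$. Its maximum over $M\le N\le\delta^{-K_v/p_v}$ is therefore attained at an endpoint. At $N=M$ it is at most $c\delta$, by (17). At the other endpoint it equals
$$c\,\delta^{(p_v-1)/p_v+(\Gamma-K_v/p_v)/\gamma}\le c\delta,$$
because $\Gamma\ge(K_v+\gamma)/p_v$. There are at most $cJ$ active pairs. Combining these bounds with (20) and (22) proves (10), and with it Theorem 1. ∎

**Proof of Corollary 3.**
Let $m_I(X)=\mathbb E\{Y\mid X_I\}$ and $D=L^*(I)-L^*=\mathbb E\{(m(X)-m_I(X))^2\}$. If $D=0$, both estimates are compared with the same $\tilde L_n$, and the first claim follows from the bound on $\mathbb E|L_n-\tilde L_n|$.

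For the second claim, put $Z_i=(Y_i-m_I(X_i))^2-(Y_i-m(X_i))^2$. Apply Theorem 1(i) to $(X_I,Y)$ and (6) to $(X,Y)$. With probability at least $1-2n^{-2}$,
$$L_n(I)-L_n\ge\frac1n\sum_{i=1}^nZ_i-c\,r_n\log^4n.$$
We have $|Z_i|\le4$, $\mathbb EZ_i=D$ and $\mathbb EZ_i^2\le16D$. By Bernstein's inequality, the average is at least $D/2-c(\log n)/n$ with probability at least $1-n^{-2}$. ∎

The following two known results were used above.

**Lemma 4** (Hanson–Wright inequality; Rudelson and Vershynin, 2013.) *Let $\varepsilon$ have independent centered components bounded by $2$, and let $A$ be a symmetric matrix with zero diagonal. There is an absolute constant $c$ such that, for all $z>0$,*
$$\mathbb P\{|\varepsilon^\top A\varepsilon|>c(\|A\|_F\sqrt z+\|A\|z)\}\le2e^{-z}.$$

**Lemma 5** *Let $1\le p\le a$ and $K\le a$, and let $g$ be $(p,C)$-smooth on $\mathbb R^K$. With norms taken on $[-a,a]^K$ and $c=c(a,p,C)$,*
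$$\min_{s\in\mathbb S_K(N)}\|g-s\|_\infty\le cN^{-p/K},\qquad\|\nabla s\|_\infty\le cN^{1/K}\|s\|_\infty\quad(s\in\mathbb S_K(N)).$$

The first bound in Lemma 5 is the standard error bound for local spline quasi-interpolants (Schumaker, 1981, Chapter 12). The second follows on each cell from Markov's inequality: a polynomial $P$ of degree at most $q$ on an interval of length $h$ satisfies $\|P'\|_\infty\le2q^2h^{-1}\|P\|_\infty$.

## 4. Proof of Theorem 2

In all the constructions $Y\in\{-1,1\}$. The distribution is then determined by $\mu$ and $m$, and $L^*=1-S^*$. So it suffices to consider $\mathcal R_n=\inf_{T_n}\sup_{\mathcal D}\mathbb E|T_n-S^*|$.

The two-point argument with uniform $X$ and the constant regression functions $1/2$ and $1/2+n^{-1/2}/10$ gives $\mathcal R_n\ge cn^{-1/2}$. If $\Gamma<4$, this term dominates the other two in (7). We may therefore assume $\Gamma\ge4$, and we must show
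$$\mathcal R_n\ge c\,n^{-4/(4+\Gamma)} \tag{23}$$
and
$$\mathcal R_n\ge c\,n^{-2/\gamma}/\log^2n. \tag{24}$$

Let $(p_*,K_*)\in\mathcal P$ attain $\gamma$, and let $(p,K)\in\mathcal P$ attain $\Gamma$. Then $K_*\ge\gamma\ge\Gamma/2\ge2$. Hence, for $C_0$ large, a node of type $(p_*,K_*)$ can compute the sum, or half the difference, of two inputs in $[-1,1]$. Unused arguments of a node are fed by arbitrary leaves.

Fix an infinitely differentiable function $\phi$ with compact support in $(0,1)^{K_*}$, with $0\le\phi\le1$, and equal to one at the center of the cube.

**Proof of (23).**
Put
$$k=\big\lceil(2n)^{2/(p(4+\Gamma))}\big\rceil,\qquad k_*=\lceil k^{1/p_*}\rceil.$$
Let $u$ and $z$ be disjoint blocks of coordinates of $x$, with $z\in[0,1]^{K_*}$. For signs $\eta_{b'}$ indexed by $b'\in\{0,\dots,k_*-1\}^{K_*}$, define
$$h_\eta(z)=\frac1{8k}\sum_{b'}\eta_{b'}\,\phi(k_*z-b').$$
Since $k_*^{p_*}\le2^{p_*}k$, this function is $(p_*,C_0)$-smooth. It contains $n_2=k_*^{K_*}\ge k^\gamma$ signs.

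We now define a function $F_{\xi,\eta}$ of depth three, which contains $n_1$ further signs $\xi_b$, and put
$$m_{\xi,\eta}=\tfrac12(F_{\xi,\eta}-F_{\xi,-\eta}).$$
This function has depth four.

*Case $K\ge\gamma$.* Let $u\in[0,1]^K$, let $o$ be the center of this cube, and let $e_1$ be the first unit vector. Choose an infinitely differentiable $\psi$ with compact support in $(1/4,3/4)^K$, with $|\psi|\le1$ and $\psi(o\pm e_1/8)=\pm1$. Put $n_1=k^K$ and
$$g_\xi(u)=k^{-p}\sum_{b\in\{0,\dots,k-1\}^K}\xi_b\,\psi(ku-b),\qquad F_{\xi,\eta}(u,z)=g_\xi\big(u+h_\eta(z)e_1\big).$$
The function $g_\xi$ is $(p,C_0)$-smooth. The shift is at most one eighth of a cell, so no bump leaves its cell. On the product cell $(b,b')$, in the local coordinates $\bar u=ku-b$ and $\bar z=k_*z-b'$,
$$m_{\xi,\eta}=k^{-p}\,\xi_b\,\eta_{b'}\,\Phi(\bar u,\bar z), \tag{25}$$
where
$$\Phi(\bar u,\bar z)=\tfrac12\big[\psi(\bar u+\phi(\bar z)e_1/8)-\psi(\bar u-\phi(\bar z)e_1/8)\big].$$

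*Case $K<\gamma$.* Let $u\in[0,1]^{K_*}$ and $n_1=n_2$, and put
$$F_{\xi,\eta}(u,z)=-k^{-p}\cos\big(4\pi k\,(h_\xi(u)+h_\eta(z))\big).$$
The outer function is $(p,C_0)$-smooth. Now (25) holds with $\bar u=k_*u-b$ and
$$\Phi(\bar u,\bar z)=\sin\big(\pi\phi(\bar u)/2\big)\,\sin\big(\pi\phi(\bar z)/2\big).$$

In both cases $n_1n_2\ge k^{p\Gamma}$ and $|\Phi|\le1$. At the center of the cell $(b,b')$ we have
$$F_{\xi,\eta}=m_{\xi,\eta}=k^{-p}\xi_b\eta_{b'}.$$
If $l\ge4$, let $\mu$ be uniform on $[0,1]^d$. If $l=3$, let $\mu$ be uniform on the cell centers, with the unused coordinates set to zero, so that $F_{\xi,\eta}$ is a version of $m_{\xi,\eta}$. Either way, the distribution with regression function $m_{\xi,\eta}$ lies in $\mathcal D$. For all signs it has
$$S^*=\tau:=c_1k^{-2p},$$
where $0<c_1\le1$ does not depend on $n$. The choice of $k$ gives
$$\tau\ge c\,n^{-4/(4+\Gamma)},\qquad n^2\tau^2\le n_1n_2/4.$$

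By (25), the signs of $m_{\xi,\eta}$ form a matrix of rank one. We apply the second moment method, as is done for spiked matrices (cf. Ingster and Suslina, 2003; Perry et al., 2018).

Let $\mathbb P_0$ be the law of the sample when $m=0$. Let $\bar{\mathbb P}$ be its law when the signs are first drawn independently and uniformly. The likelihood ratio of one observation is $1+Ym_{\xi,\eta}(X)$. For two independent draws of the signs, (25) gives
$$\int m_{\xi,\eta}\,m_{\xi',\eta'}\,d\mu=\tau U_1U_2,$$
where $U_1$ and $U_2$ are independent averages of $n_1$ and $n_2$ random signs. We have $\mathbb Ee^{tU_i}\le e^{t^2/(2n_i)}$. So, with an independent standard normal variable $Z$,
$$
\begin{aligned}
1+\chi^2(\bar{\mathbb P},\mathbb P_0)&=\mathbb E(1+\tau U_1U_2)^n\le\mathbb E\,e^{n\tau U_1U_2}\le\mathbb E\,e^{n^2\tau^2U_2^2/(2n_1)}\\
&=\mathbb E\,e^{n\tau ZU_2/\sqrt{n_1}}\le\mathbb E\,e^{n^2\tau^2Z^2/(2n_1n_2)}\le(3/4)^{-1/2}.
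\end{aligned}
$$
The total variation distance is thus at most $\frac12\sqrt{\chi^2}<1/5$. Every estimate therefore satisfies
$$\mathbb P_0\{|T_n|\ge\tau/2\}+\bar{\mathbb P}\{|T_n-\tau|\ge\tau/2\}\ge4/5. \tag{26}$$
This proves (23), with uniform $X$ when $l\ge4$.

The same construction proves the last assertion of the theorem. Under $\mathbb P_0$ we have $\tilde L_n=L^*=1$. Under each $m_{\xi,\eta}$,
$$n\,\mathbb{V}ar(\tilde L_n)\le\mathbb E\{(m(X)^2-2Ym(X))^2\}\le9\tau\to0.$$
An estimate within $o_{\mathbb P}(n^{-1/2})$ of $\tilde L_n$, uniformly over $\mathcal D$, would thus estimate $L^*=1-S^*$ with error $o_{\mathbb P}(n^{-1/2})$ uniformly over this family. This contradicts (26), because $\tau\ge cn^{-1/2}$ when $\Gamma\ge4$.

**Proof of (24).**
This term comes from the unknown design and needs no composition. We use moment matching and Poissonization, following Wu and Yang (2016). Zeng et al. (2024) apply that method to treatment effects with discrete covariates.

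Let $q=\lceil\log n\rceil$. On the triangle $\{(w,y):|y|\le w\le1\}$ consider the continuous function $\varphi(w,y)=y^2/w$, with $0/0=0$. Suppose a polynomial $P$ of total degree at most $q$ approximates $\varphi$ uniformly within $\epsilon$. For $t\in\{-1,0,1\}$, Markov's inequality applied to $w\mapsto P(w,tw)-t^2w$ gives
$$|\partial_wP(0,0)+t\,\partial_yP(0,0)-t^2|\le2q^2\epsilon.$$
The second difference in $t$ yields $\epsilon\ge1/(4q^2)$. By the Hahn–Banach and Riesz theorems, there are probability measures $\nu_0,\nu_1$ on the triangle with equal moments up to total degree $q$ and
$$\int\varphi\,d\nu_1-\int\varphi\,d\nu_0\ge\frac1{2q^2}.$$

Divide $[0,1]^{K_*}$ into cubes of side $1/k_0$, where $k_0=\lceil(n+1)^{1/K_*}\rceil$. Choose distinct cell centers $x_0,\dots,x_n$, with the other coordinates set to zero. Put $\zeta=k_0^{-p_*}\ge cn^{-1/\gamma}$. Using translates of $\zeta\phi(k_0\,\cdot)$, any values in $[-\zeta,\zeta]$ at these points are interpolated by a $(p_*,C_0)$-smooth function.

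Draw $(w_i,y_i)$, $i=1,\dots,n$, independently from $\nu_\iota$, where $\iota\in\{0,1\}$. With $W=2n+\sum_iw_i$, set
$$\mu\{x_0\}=\frac{2n}W,\quad m(x_0)=0,\qquad\mu\{x_i\}=\frac{w_i}W,\quad m(x_i)=\zeta\frac{y_i}{w_i}.$$
By Chebyshev's inequality,
$$S^*=\frac{\zeta^2}W\sum_{i=1}^n\varphi(w_i,y_i)=\zeta^2\left(\frac{\int\varphi\,d\nu_\iota}{2+\int w\,d\nu_\iota}+O_{\mathbb P}(n^{-1/2})\right).$$
The denominator does not depend on $\iota$ and is at most $3$. So the two central values differ by at least $\zeta^2/(6q^2)$, and the fluctuations are of smaller order.

Suppose that a Poisson$(W)$ number of observations is drawn. Given the $(w_i,y_i)$, the counts at $(x_i,\pm1)$, $i\ge1$, are independent Poisson variables with means $(w_i\pm\zeta y_i)/2$. The counts at $(x_0,\pm1)$ have mean $n$ under both priors. For $i\ge1$, the probability of the pair of counts $(j,j')$ at $x_i$ is
$$\int e^{-w}\,\frac{((w+\zeta y)/2)^j\,((w-\zeta y)/2)^{j'}}{j!\,j'!}\,d\nu_\iota.$$
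Expand $e^{-w}$ in a power series. The terms of total degree at most $q$ agree for $\iota=0$ and $\iota=1$. Under each prior, the absolute values of the other terms, summed over $j,j'$, are at most $\sum_{t>q}2^t/t!=o(1/n)$.

The pairs of counts are independent across $i$. Hence the laws of all the counts under the two priors are at total variation distance $o(1)$. The same holds for the samples, whose order given the counts is uniformly random.

Since $W\ge2n$, at least $n$ observations are available with probability tending to one, uniformly in the prior draw. Any estimate $T_n$ can then be applied to the first $n$ of them. Under at least one of the two priors, it errs by at least $\zeta^2/(24q^2)$ with probability at least $1/2-o(1)$. This proves (24) and completes the proof of Theorem 2. ∎
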